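# A Short Proof of a Conjecture Regarding the Triangular Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum likelihood estimate of the mode of a triangular distribution is found among certain order statistics, called matches. Huang and Shen conjectured that a large sample has about two matches on average. Nguyen and McLachlan obtained the limit $1.684567\ldots$ for a mode at an endpoint, and the conservative approximation $2.369134\ldots$ for an interior mode. We give a short elementary proof of the first result, and of the second in its sharp form: the interior limit is exactly $2$. The proof compares two expressions for the expected number of matches term by term. It also bounds this expectation uniformly in the sample size and the mode.

## 1 Introduction

A random variable on the unit interval is called triangular, with mode $\theta\in[0,1]$, if its cumulative distribution function (CDF) is given for $0<x<1$ by

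$$
F_\theta(x)=\begin{cases}x^2/\theta, & x\le\theta,\\ 1-(1-x)^2/(1-\theta), & x\ge\theta.\end{cases}\tag{1}
$$

See Kotz and Van Dorp (2004, Ch. 1) for the uses of this model.

Consider an independent and identically distributed (IID) sample with order statistics $X_{(1)}\le\dots\le X_{(n)}$. Call $X_{(j)}$ a *match* if $(j-1)/n<X_{(j)}<j/n$, and write $M_n$ for the number of matches. Oliver (1972) showed that the maximum likelihood (ML) estimate of $\theta$ is a match, so that $M_n$ likelihood evaluations suffice to find it. Huang and Shen (2007) conjectured that $\mathbb E(M_n)\approx2$ for large triangular samples.

Nguyen and McLachlan (2016) addressed the conjecture with two theorems, which involve

$$
s_k=\frac{(2k)^ke^{-2k}}{k!},\qquad S_m=\sum_{k=1}^m s_k .
$$

Their Theorem 2 states that $\mathbb E(M_n)\to1+S_\infty=1.684567\ldots$ for $\theta\in\{0,1\}$. Their Theorem 3 concerns $n=p+q$ and $\theta=p/(p+q)$, with $p,q\to\infty$. It gives $N_{p,q}=1+S_p+S_q\to2.369134\ldots$ as a conservative, that is upper, approximation to $\mathbb E(M_n)$. Both arguments take limits term by term without a dominating bound. The second also passes through two further doubly indexed series, and uses $F_1(j/p)$ where $F_\theta(j/n)=\theta F_1(j/p)$ is required. Their simulations point to $2$ as the true interior limit.

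Matches are the points at which the empirical CDF jumps across the diagonal. The closest general result that we know of is due to Nair, Shepp and Klass (1986). By local Poisson approximation and renewal theory, they described the limiting law of the number of crossings between an empirical CDF and a fixed CDF. We do not use that theory.

In this article, we prove the endpoint limit, and we prove that $\mathbb E(M_n)\to2$ whenever $n\theta(1-\theta)\to\infty$. This covers the whole range of both theorems above. The idea is that upward crossings of the diagonal outnumber downward crossings by one, while near the mode they are twice as likely, because the density there is $2$. Their expected numbers must therefore tend to $2$ and $1$. Balancing the two kinds of crossing is a familiar device in queueing theory (Brill and Posner, 1977). Here it gives the interior limit without evaluating any series, and without Stirling's formula, a normal approximation or a limiting process.

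Section 2 states two facts about general samples, and Section 3 states the results for triangular samples. Section 4 compares the limits with published numerical values. Section 5 contains the proofs.

## 2 General Results

Let $X_1,\dots,X_n\in[0,1]$ be IID with continuous CDF $F$, and put $G=1-F$. The number $B_j$ of observations in $[0,j/n]$ is binomial with parameters $n$ and $F(j/n)$. Define

$$
u_j=\mathbb P\left(\frac{j-1}{n}<X_{(j)}<\frac jn\right),\qquad d_j=\mathbb P(B_j=j).
$$

These are the probabilities of the upward and downward crossings.

**Theorem 1.** *The expected number of matches satisfies*

$$
\mathbb E(M_n)=\sum_{j=1}^n u_j=1+\sum_{j=1}^{n-1}d_j.\tag{2}
$$

*Remark* 1. This identity is due to Huang and Shen (2007) for uniform samples and to Nguyen and McLachlan (2016, Thm. 1) in general. We include its telescoping proof.

For $1\le j<n$ and $x=j/n$, set

$$
k_j=\min\{j,n-j\},\qquad r_j=\frac{F(x)-x}{x(1-x)},
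$$

so that

$$
nF(x)=j\,[1+(1-x)r_j],\qquad nG(x)=(n-j)(1-xr_j).\tag{3}
$$

Each value of $k_j$ is taken by at most two indices $j$. The next lemma is a form of the bound of Chernoff (1952).

**Lemma 1.** *If $1\le j<n$ and $|r_j|\le1$, then $d_j\le\exp(-k_jr_j^2/8)$.*

## 3 Triangular Distribution

From now on $F=F_\theta$, with density $f$. For $0<x<1$,

$$
f(x)=2\min\left\{\frac{F(x)}{x},\frac{G(x)}{1-x}\right\}\le2.\tag{4}
$$

Indeed, for $x\le\theta$ we have $f(x)/2=F(x)/x\le1\le G(x)/(1-x)$, and for $x\ge\theta$ the two ratios exchange roles.

By (4) and differentiation, $F(x)/x^2$ is nonincreasing and $G(x)/(1-x)^2$ is nondecreasing. Their endpoint values give

$$
x^2\le F(x)\le\frac{x^2}{\theta},\qquad(1-x)^2\le G(x)\le\frac{(1-x)^2}{1-\theta},
$$

where a bound with zero denominator is read as $+\infty$. The lower bounds say that $|r_j|\le1$, so Lemma 1 always applies. Now $B_k=k\ge1$ requires an observation in $[0,k/n]$, whence $d_k\le nF(k/n)$. Likewise $d_{n-k}\le nG(1-k/n)$ and $u_n\le nG(1-1/n)$. The upper bounds thus give, for $1\le k<n$,

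$$
d_k\le\frac{k^2}{n\theta},\qquad d_{n-k}\le\frac{k^2}{n(1-\theta)},\qquad u_n\le\frac1{n(1-\theta)}.\tag{5}
$$

This is enough for the first main result.

**Theorem 2.** *If $\theta\in\{0,1\}$, then $\mathbb E(M_n)\to1+S_\infty=1.684567\ldots$ as $n\to\infty$.*

For an interior mode, we compare the terms of the two sums in (2).

**Lemma 2.** *Let $\theta\in[0,1]$ and $1\le j<n$.*

*(i) We have $u_j\le2e^2d_j$.*

*(ii) Along any sequence of triples $(n,\theta,j)$ with $k_j\to\infty$ and $r_j\to0$, we have $u_j/d_j\to2$.*

Lemmas 1 and 2 lead to the second main result.

**Theorem 3.** *If $n\theta(1-\theta)\to\infty$, where $\theta$ may vary with $n$, then $\mathbb E(M_n)\to2$. In particular, the limit is $2$ for each fixed $\theta\in(0,1)$. Moreover, $\mathbb E(M_n)$ is bounded by an absolute constant for all $n\ge1$ and $\theta\in[0,1]$.*

*Remark* 2. If $n=p+q$ and $\theta=p/(p+q)$, then $n\theta(1-\theta)\ge\min\{p,q\}/2$. Hence $\mathbb E(M_{p+q})\to2$ as $p,q\to\infty$ at any relative rates. Since $N_{p,q}\to1+2S_\infty>2$, we obtain $\mathbb E(M_{p+q})<N_{p,q}$ for all large $p$ and $q$. This proves Theorem 3 of Nguyen and McLachlan (2016) in its intended conservative sense, and shows that it does not hold as an asymptotic equality.

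*Remark* 3. Sorting takes $O(n\log n)$ operations and each likelihood evaluation takes $O(n)$. By Theorem 3, the expected cost of ML estimation is therefore $O(n\log n)$, uniformly in $\theta$.

## 4 Numerical Results

The constant in Theorem 2 has a closed form. For $0<z<1/e$, the series $T(z)=\sum_{k\ge1}k^{k-1}z^k/k!$ is the solution in $(0,1)$ of $Te^{-T}=z$ (Corless et al., 1996). Differentiation gives $1+zT'=1/(1-T)$. At $z=2e^{-2}$ we have $zT'=S_\infty$ and $T=0.4063757\ldots$, so $1+S_\infty=1.684567\ldots$.

For comparison, Nguyen and McLachlan (2016) computed $\mathbb E(M_{1000})=1.686553$ at $\theta=0$. Table 1 arranges some of their interior values by $n\theta(1-\theta)$, the quantity that appears in Theorem 3. These values play no part in the proofs.

Table 1: Expected numbers of matches, from Tables 1 and 2 of Nguyen and McLachlan (2016).

| $n$ | $\theta$ | $n\theta(1-\theta)$ | $\mathbb E(M_n)$ |
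|---:|---:|---:|---:|
| 500 | 0.10 | 45 | 2.162322 |
| 200 | 0.50 | 50 | 2.147659 |
| 1000 | 0.10 | 90 | 2.103114 |
| 500 | 0.25 | 93.75 | 2.100175 |
| 1000 | 0.50 | 250 | 2.056742 |

## 5 Proofs of Theorems

### 5.1 Proof of Theorem 1

The first equality is linearity of expectation. Since $X_{(j)}\le i/n$ exactly when $B_i\ge j$,

$$
u_j=\mathbb P(B_j\ge j)-\mathbb P(B_{j-1}\ge j)=d_j+\mathbb P(B_j>j)-\mathbb P(B_{j-1}>j-1).
$$

Sum over $j=1,\dots,n$. As $B_0=0$ and $B_n=n$ almost surely, the differences sum to zero and $d_n=1$. ∎

### 5.2 Proof of Lemma 1

Put $x=j/n$ and $r=r_j$. By (3),

$$
d_j=\binom nj x^j(1-x)^{n-j}\cdot[1+(1-x)r]^j(1-xr)^{n-j}.
$$

The expression before the dot is a binomial probability, so it is at most $1$. To the rest we apply $\log(1+t)\le t-t^2/4$, which holds for $|t|<1$. The linear terms cancel because $j(1-x)=(n-j)x$, leaving

$$
\log d_j\le-nx(1-x)r^2/4\le-k_jr^2/8.\qquad∎
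$$

### 5.3 Proof of Theorem 2

The reflection $X_i\mapsto1-X_i$ preserves $M_n$, so we may take $\theta=0$. Then $r_j=1$, and Lemma 1 gives $d_j\le e^{-k_j/8}$. For fixed $k$ we have $nF(k/n)\to2k$, so $d_k\to s_k$ by the Poisson limit of the binomial distribution. Also $d_{n-k}\to0$ by (5). Group the last sum in (2) by the value of $k_j$ and apply dominated convergence. ∎

### 5.4 Proof of Lemma 2

Put $x=j/n$. The density of $X_{(j)}$ is $j\binom njF^{j-1}G^{n-j}f$. By the mean value theorem, $u_j$ equals $1/n$ times its value at some $y\in(x-1/n,x)$. Dividing by $d_j=\binom njF(x)^jG(x)^{n-j}$ gives

$$
\frac{u_j}{d_j}=\frac{xf(y)}{F(x)}\cdot\left[\frac{F(y)}{F(x)}\right]^{j-1}\cdot\left[\frac{G(y)}{G(x)}\right]^{n-j}.\tag{6}
$$

(i) If $x\le\theta$, then $f(y)\le f(x)=2F(x)/x$. If $x\ge\theta$, then $f(y)\le2\le2F(x)/x$. So the first factor in (6) is at most $2$. The second is at most $1$. Since $G(t)/(1-t)^2$ is nondecreasing, the third is at most

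$$
\left(\frac{1-y}{1-x}\right)^{2(n-j)}\le\left(1+\frac1{n-j}\right)^{2(n-j)}\le e^2.
$$

(ii) By (3), $nF(x)\sim j\to\infty$ and $nG(x)\sim n-j\to\infty$. The quantities $n(x-y)\in[0,1]$ and $h=n[F(x)-F(y)]\in[0,2]$ are bounded. Hence $F(y)/y\to1$ and $G(y)/(1-y)\to1$, and (4) gives $f(y)\to2$. As $F(x)/x\to1$, the first factor in (6) tends to $2$. The product of the other two is

$$
\left[1-\frac h{nF(x)}\right]^{j-1}\left[1+\frac h{nG(x)}\right]^{n-j}=e^{-h+o(1)}\,e^{h+o(1)}\to1.\qquad∎
$$

### 5.5 Proof of Theorem 3

Subtracting the first expression for $\mathbb E(M_n)$ in (2) from twice the second gives

$$
\mathbb E(M_n)-2=\sum_{j=1}^{n-1}(2d_j-u_j)-u_n.\tag{7}
$$

Fix $\varepsilon\in(0,1)$, and call an index $j<n$ *exceptional* if $|2d_j-u_j|>\varepsilon d_j$. By Lemma 2(ii), there is a $\delta>0$, depending only on $\varepsilon$, such that every exceptional index has $k_j\le1/\delta$ or $r_j^2\ge8\delta$. In both cases $d_j\le e^{1-\delta k_j}$: trivially in the first, and by Lemma 1 in the second.

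Put $v=n\theta(1-\theta)$. By (5), we also have $d_j\le k_j^2/v$. The sum of $d_j$ over the exceptional indices is therefore at most

$$
R(v)=2\sum_{k=1}^\infty\min\left\{e^{1-\delta k},\ k^2/v\right\}.
$$

The function $R$ is bounded on $[0,\infty)$, and $R(v)\to0$ as $v\to\infty$ by dominated convergence.

Lemma 2(i) gives $|2d_j-u_j|\le13d_j$, so the exceptional indices contribute at most $13R(v)$ in absolute value to (7). The other indices $j<n$ contribute at most

$$
\varepsilon\sum_{j=1}^{n-1}d_j=\varepsilon[\mathbb E(M_n)-1]\le\varepsilon+\varepsilon|\mathbb E(M_n)-2|.
$$

Bounding $u_n$ by (5), we conclude that

$$
(1-\varepsilon)\,|\mathbb E(M_n)-2|\le\varepsilon+13R(v)+\min\{1,1/v\}.
$$

Taking $\varepsilon=1/2$ gives the uniform bound. Letting $v\to\infty$ and then $\varepsilon\to0$ gives $\mathbb E(M_n)\to2$. ∎
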